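\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,tikz,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1.5in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\ds}{\textup{d}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Densest Subgraph with Predictions by a Sliding Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorems of Bui, Nguyen, and Vu that an accurate
prediction of the densest subgraph, or of the densest at-most-$k$ subgraph, can be
turned into a near-optimal solution in linear time. Our algorithm sorts the nodes once
and slides a window of width $k$ along the list, and its analysis applies one
inequality twice. For an optimal solution $H^\star$ and any predicted set $S$, the
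approximation ratio is at least $1-2|S\sd H^\star|/|H^\star|$. The algorithm does not
need to know the prediction error.
\end{abstract}

\section{Introduction}

Finding a dense part of a graph is a basic task in graph mining. Let $G=(V,E)$ be a
simple undirected graph with $n$ nodes and $m$ edges. Write $e(X)$ for the number of
edges with both endpoints in $X\subseteq V$. A nonempty set $X$ has density
\[
    \ds(X)=\frac{e(X)}{|X|}.
\]
In the densest at-most-$k$ subgraph problem, we maximize $\ds(X)$ subject to
$1\le |X|\le k$. The case $k=n$ is the densest subgraph problem, which is solvable in
polynomial time \cite{Goldberg84}. For general $k$ the problem is NP-hard
\cite{KhullerS09}.

Bui, Nguyen, and Vu \cite{BNV} showed that both problems can be approximated well in
linear time if a predictor tells us, with few mistakes, which nodes belong to an
optimal solution. The predicted set $S$ has to be repaired first. It may be too large,
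and it may span no edges at all, as when the optimum is a star and the predictor misses
only the center. In this note we give a simpler repair with a simpler analysis.

\paragraph{Avoiding the trimming step.}
The repair in \cite{BNV} has two stages, which are analyzed separately. The first adds
the outside nodes with the most neighbors in $S$, in a quantity determined by a known
error bound. The second trims the set to $k$ nodes by repeatedly deleting a node of
minimum degree. Degrees change after each deletion, so this stage uses a telescoping
product to bound its loss and a bucket queue to run in linear time.

We decide both the additions and the deletions by one fixed score, the number of
neighbors in $S$. This score overlooks some edges, for example those between an added
node and a deleted node. However, every edge that it miscounts has \emph{both}
endpoints among the changed nodes. These nodes form a small feasible set, so by
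optimality they span few edges. Near $S$, the objective is therefore almost linear, and
a linear objective can be maximized by sorting. No trimming stage is needed.

\paragraph{Related work.}
The closest work is \cite{BNV}, which contains the only earlier proof known to us. We
take three ideas from it: ranking outside nodes by their number of neighbors in $S$,
bounding the edges of a small set by optimality (applied there to the false negatives),
and rounding probabilities at $1/2$. Selecting the nodes with the most neighbors in a
given set is an older device, used by Feige, Kortsarz, and Peleg \cite{FKP01} and in
the truncated power method of Yuan and Zhang \cite{YZ13}. Linearizing a quadratic
objective from an estimate of the optimum is familiar from Arora, Karger, and Karpinski
\cite{AKK99}, and it has been combined with predictions in \cite{BEX24,GMM24}.
Antoniadis et al.\ \cite{AEPV24} give guarantees of the same form as ours for selection
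problems with linear objectives.

Without predictions, Charikar's greedy algorithm \cite{Charikar00} is a linear-time
$1/2$-approximation for the densest subgraph problem. Grigorescu and Taziki \cite{GT26}
recently obtained a $(1-\epsilon)$-approximation in
$O((n+m)\epsilon^{-3}\log(1/\epsilon))$ time. Their result does not imply those of
\cite{BNV}, since its running time depends on $\epsilon$ and it does not handle the
at-most-$k$ constraint.

\paragraph{Our results.}
Fix a positive integer $k$ and a densest at-most-$k$ subgraph $H^\star\subseteq V$. We
write $e(v,X)$ for the number of neighbors of $v$ in $X$, and $\sd$ for symmetric
difference. The two prediction models of \cite{BNV} are as follows.

\begin{definition}
A set $S\subseteq V$ is a $(1-\epsilon)$-partial solution to $H^\star$ if
$|H^\star\setminus S|\le\epsilon|H^\star|$ and
$|S\setminus H^\star|\le\epsilon|H^\star|$.
\end{definition}

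\begin{definition}
Let $p>0$, and let $g$ be the indicator function of $H^\star$. A map $o:V\to[0,1]$ is
an $(\epsilon,\ell_p)$-probabilistic predictor for $H^\star$ if
$\sum_{v\in V}|o(v)-g(v)|^p\le\epsilon|H^\star|$.
\end{definition}

In these two models, Theorem~2 of \cite{BNV} gives $O(n+m)$-time algorithms with
respective ratios
\[
    1-O\left(\epsilon+\frac1{|H^\star|}+\frac1k\right)
    \qquad\text{and}\qquad
    1-2^p\cdot O\left(\epsilon+\frac1{|H^\star|}+\frac1k\right).
\]
Theorem~1 of \cite{BNV} is the same statement for the densest subgraph problem, without
the term $1/k$. We derive all of these from one bound.

\begin{theorem}[Main result 1]\label{thm:main}
Given $G$, $k$, and any set $S\subseteq V$, a deterministic $O(n+m)$-time algorithm
finds a nonempty set of at most $k$ nodes with density at least
\[
    \left(1-\frac{2|S\sd H^\star|}{|H^\star|}\right)\ds(H^\star).
\]
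\end{theorem}

\begin{theorem}[Main result 2]\label{thm:models}
In deterministic $O(n+m)$ time, and without knowing $\epsilon$ or $p$, one can find a
nonempty set of at most $k$ nodes with density at least
\begin{enumerate}
    \item $(1-4\epsilon)\,\ds(H^\star)$, given a $(1-\epsilon)$-partial solution to
    $H^\star$;
    \item $(1-2^{p+1}\epsilon)\,\ds(H^\star)$, given an
    $(\epsilon,\ell_p)$-probabilistic predictor for $H^\star$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:models} implies both parts of Theorem~2 of \cite{BNV} and, with $k=n$,
both parts of their Theorem~1. It also removes the terms $1/|H^\star|$ and $1/k$.

\paragraph{Paper organization.}
Section~\ref{sec:window} proves both theorems and uses no outside results.
Section~\ref{sec:large}, on which the theorems do not depend, treats large prediction
errors.

\section{Algorithms}

\subsection[A Sliding Window for Densest At-Most-k Subgraph]{A Sliding Window for Densest At-Most-$k$ Subgraph}
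\label{sec:window}

\paragraph{Hard Predictions.}
Let $\lambda=\ds(H^\star)$. The optimality of $H^\star$ says that
\begin{equation}\label{eq:opt}
    e(X)\le\lambda|X|\qquad\text{whenever } |X|\le k.
\end{equation}
Give each node $v\in V$ the weight $w(v)=e(v,S)$, and let $w(X)=\sum_{v\in X}w(v)$. We
first show that $w(X)-e(S)$ is a good estimate of $e(X)$ when $X$ is close to $S$.

\begin{lemma}\label{lem:linear}
For every $X\subseteq V$, we have $\;|e(X)+e(S)-w(X)|\le e(X\sd S)$.
\end{lemma}

\begin{proof}
Let $x$ and $s$ be the indicator vectors of $X$ and $S$. An edge $uv$ contributes
$x_ux_v$ to $e(X)$, $s_us_v$ to $e(S)$, and $x_us_v+s_ux_v$ to $w(X)$. Hence
\[
    e(X)+e(S)-w(X)=\sum_{uv\in E}(x_u-s_u)(x_v-s_v).
\]
A term of this sum is $\pm1$ if $u,v\in X\sd S$, and is $0$ otherwise.
\end{proof}

So we look for a heavy feasible set close to $S$. Algorithm~\ref{alg:window} orders the
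nodes so that such a set appears as an interval; see Figure~\ref{fig:window}.

\begin{algorithm}[ht]
\caption{Densest Window}\label{alg:window}
\KwIn{Graph $G=(V,E)$, a set $S\subseteq V$, and a positive integer $k$}
List $S$ from lightest to heaviest, followed by $V\setminus S$ from heaviest to
lightest, with ties in any order. Call this list $v_1,\dots,v_n$\;
\Return the densest of the windows $W_t=\{v_i:\max\{0,t-k\}<i\le t\}$, for
$t=1,\dots,n$\;
\end{algorithm}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
    \fill[gray!25] (1,0) rectangle (7.4,0.6);
    \draw (0,0) rectangle (11,0.6);
    \draw[thick] (6,0) -- (6,1.1);
    \draw[dashed] (1,0) -- (1,0.6);
    \draw[dashed] (7.4,0) -- (7.4,0.6);
    \node at (3,0.9) {$S$, light to heavy};
    \node at (8.5,0.9) {$V\setminus S$, heavy to light};
    \node at (0.5,0.3) {$j$};
    \node at (6.7,0.3) {$a$};
    \draw[<->] (1,-0.25) -- (7.4,-0.25) node[midway,below] {$T$};
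\end{tikzpicture}
\caption{The window $T$ gains the $a$ heaviest nodes outside $S$ and loses the $j$
lightest nodes of $S$.}
\label{fig:window}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every window has between $1$ and $k$ nodes, so the output is feasible. Let
$a=|H^\star\setminus S|$ and $b=|S\setminus H^\star|$. We may assume $a+b\le k$, since
otherwise the claimed ratio is negative.

Consider the window $T=W_t$ with $t=|S|+a=|H^\star|+b$. This index is
$|S\cup H^\star|$, so it lies between $1$ and $n$. The window skips the first
$j=\max\{0,t-k\}$ nodes of the list, and $j\le b$ because $|H^\star|\le k$.

Thus $T$ arises from $S$ by adding the $a$ heaviest outside nodes and deleting the
$j\le b$ lightest members, while $H^\star$ arises from $S$ by adding some $a$ nodes and
deleting some $b$. Weights are nonnegative, so $w(T)\ge w(H^\star)$. The sets
$H^\star\sd S$ and $T\sd S$ have sizes $a+b$ and $a+j$, both at most $k$. Applying
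Lemma~\ref{lem:linear} to $T$ and to $H^\star$, and then \eqref{eq:opt}, we get
\begin{align*}
    e(T) &\ge w(T)-e(S)-e(T\sd S)\\
         &\ge w(H^\star)-e(S)-e(T\sd S)\\
         &\ge e(H^\star)-e(H^\star\sd S)-e(T\sd S)\\
         &\ge \lambda\bigl(|H^\star|-(a+b)-(a+j)\bigr)
          = \lambda\bigl(|T|-2(a+b)\bigr),
\end{align*}
where the equality uses $|T|=|H^\star|+b-j$. Dividing by $|T|$ and using
$|T|\ge|H^\star|$ gives the claimed density for $T$, and hence for the output.

For the running time, one pass over the edges computes the weights. They are integers
in $[0,n]$, so counting sort produces the list in $O(n)$ time. As the window slides,
each node enters once and leaves at most once. On each such event we scan its neighbors
to update the window's edge count. The total time is $O(n+m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models} (Part 1)]
Here $|S\sd H^\star|\le2\epsilon|H^\star|$. Apply Theorem~\ref{thm:main}.
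\end{proof}

\paragraph{Probabilistic Predictions.}
Theorem~\ref{thm:main} depends only on the total number of mistakes, so false positives
and false negatives can be counted together.

\begin{proof}[Proof of Theorem~\ref{thm:models} (Part 2)]
Let $S=\{v\in V:o(v)\ge1/2\}$. Every $v\in S\sd H^\star$ has
$|o(v)-g(v)|^p\ge2^{-p}$, so $|S\sd H^\star|\le2^p\epsilon|H^\star|$. Apply
Theorem~\ref{thm:main}.
\end{proof}

\subsection{A Remark on Large Errors}\label{sec:large}

Beyond the statements of their theorems, Bui, Nguyen, and Vu remark that their
algorithm still achieves a constant ratio when $\epsilon$ is about $1/2$. The bound
$1-4\epsilon$ says nothing in that range. For completeness, we note that a variant of
their two-stage method covers it, again without knowledge of $\epsilon$.

\begin{proposition}
Given a $(1-\epsilon)$-partial solution $S$ with unknown $\epsilon\in[0,1)$, one can
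find in $O(n+m)$ time a set of at most $k$ nodes with density at least
$\frac{(1-\epsilon)^2}{1+\epsilon}\,\ds(H^\star)$.
\end{proposition}

\begin{proof}
Take the list of Algorithm~\ref{alg:window}, and let $P_t=\{v_1,\dots,v_t\}$ and
$\phi(t)=\ds(P_t)\min\{1,2-t/k\}$. Each $P_t$ yields a feasible set of density at least
$\phi(t)$. If $t\le k$, take $P_t$ itself. Otherwise, delete at once the $t-k$ nodes of
least degree in $G[P_t]$. Their average degree is at most $2\ds(P_t)$, so at least
$(2k-t)\ds(P_t)$ edges remain on $k$ nodes. One scan computes all values $\phi(t)$, and
we carry out this construction for the best $t$ only, in linear time.

Now let $t=|S\cup H^\star|\le(1+\epsilon)|H^\star|\le(1+\epsilon)k$. Then $P_t$
consists of $S$ and the $|H^\star\setminus S|$ heaviest outside nodes, so by
\eqref{eq:opt},
\[
    e(P_t)\ge e(S)+w(H^\star\setminus S)\ge e(H^\star)-e(H^\star\setminus S)
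    \ge(1-\epsilon)\lambda|H^\star|.
\]
Hence $\ds(P_t)\ge\frac{1-\epsilon}{1+\epsilon}\lambda$ and
$\phi(t)\ge(1-\epsilon)\ds(P_t)$.
\end{proof}

\section{Conclusion}

Both main theorems of \cite{BNV} follow from one observation: the number of edges in a
set $X$ is an affine function of its indicator vector, up to the edges inside
$X\sd S$, and optimality makes those few when $X$ is close to $S$. As a result, one
sort and one scan suffice to repair a prediction, with or without a size constraint.

\end{document}
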